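# The Limits of Safe Reduction of Examples in Relational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** A learning example may be replaced by a shorter one whenever no admissible hypothesis can tell the two apart. Such safe reductions are known to be effective for hypotheses of bounded treewidth. We ask which other structural biases support them, and answer this for biases closed under topological minors, such as planarity, bounded genus and bounded degree. Under a mild definability assumption, the shortest equivalent example is computable if and only if the bias has bounded treewidth or imposes no restriction at all. In every remaining case the failure is as strong as possible. There is one fixed clause such that every reduction algorithm retains a 1 − o(1) fraction of the literals on some arbitrarily long examples equivalent to that clause. We obtain a corresponding result for hypotheses that are Horn theories.

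**Keywords** Relational learning · Safe reduction · Bounded treewidth · Topological minors · Undecidability

## 1 Introduction

Learning is usually faster when the examples are small. In attribute-value learning, examples are shortened by discarding attributes. In relational learning an example is a first-order clause, and the classical way to shorten it is Plotkin's θ-reduction [15], which yields a logically equivalent clause. Kuželka, Szabóová and Železný [7] observed that a learner needs less than this. It suffices that no hypothesis allowed by the language bias covers one of the two clauses without covering the other. They called such a replacement a *safe reduction* and gave polynomial-time reduction algorithms for hypotheses of bounded treewidth. The ideal they set out is the shortest clause indistinguishable from the example.

Bounded treewidth is only one structural bias. In chemistry it would be as natural to require planar hypotheses, or hypotheses in which every variable has at most four neighbours. These biases also permit drastic reductions. For instance, a clause describing the complete graph on $n\ge 5$ vertices cannot be θ-reduced. Yet hypotheses of degree at most four cannot distinguish it from the complete graph on five vertices. By the four colour theorem, planar hypotheses cannot distinguish it from the complete graph on four vertices. For which biases can such reductions be found by an algorithm?

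Our first contribution is a classification. Among the biases that are closed under topological minors and definable in monadic second-order logic, shortest reductions are computable in exactly the two cases considered in [7]: bounded treewidth, and no restriction. Our second contribution shows that giving up optimality does not help in the other cases. Every algorithm, whatever its running time, fails to remove even one percent of the literals from some arbitrarily long examples that are equivalent to a single fixed clause. Our third contribution treats hypotheses that are Horn theories with mutually resolving clauses.

The relation that underlies safe reduction, called x-subsumption, was introduced in [6]. For the class of all clauses of treewidth at most $k$ it is captured by the existential pebble game [3]. In the other direction, Seese [19] proved that a graph class with a decidable monadic second-order theory (with edge-set quantifiers) has bounded treewidth. His argument uses formulas that describe grids. It does not apply to x-subsumption, which speaks only of homomorphisms and is decidable over the class of all graphs.

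The closest earlier results concern *counting* homomorphisms. Indistinguishability by homomorphism counts is undecidable over planar graphs [9] and decidable over definable classes of bounded treewidth [20]. However, counts from graphs with no subdivision of $K_5$ determine a graph up to isomorphism [13]. Thus the counting analogue of our classification is false.

Our proof uses the technique of restricted homomorphism dualities, due to Häggkvist and Hell [5] and to Nešetřil and Ossona de Mendez [10, 12], and applied to forbidden patterns by Madelaine [8]. It also uses the standard construction of clique minors from crossings in a grid [17] and the standard encoding of computations by tilings [1]. The new ingredients are a lattice that the bias itself makes rigid, and a way to pass information between overlapping pieces of this lattice using finitely many labels.

Section 2 fixes terminology and Section 3 states the results. Sections 4 to 6 develop the three parts of the construction, and Section 7 concludes. All proofs are in Appendix A.

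## 2 Preliminaries: Clauses, Structural Biases, Sparse Graphs

### 2.1 Clauses and Structures

Clauses are function-free and are viewed as sets of literals, and $|C|$ is the number of literals of $C$. We write $C\preceq_\theta D$ if $C\theta\subseteq D$ for some substitution $\theta$. The *Gaifman graph* of a clause has its variables as vertices, two being adjacent if they occur in a common literal.

Structures are finite and relational, and their Gaifman graphs are defined likewise. We write $F\to A$ if there is a homomorphism from $F$ to $A$. The clause $\mathrm{cl}(F)$ has the nullary head $goal$ and has the facts of $F$ as its body, with elements read as variables. Ignoring elements that occur in no fact, we have $\mathrm{cl}(F)\preceq_\theta\mathrm{cl}(A)$ if and only if $F\to A$.

We use the *subsumption theorem* [14]: a set of Horn clauses entails a non-tautological Horn clause $e$ if and only if some clause derivable from it by SLD-resolution θ-subsumes $e$.

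### 2.2 Structural Biases

For a class $\mathcal G$ of finite graphs, let $X_{\mathcal G}$ be the set of clauses whose Gaifman graphs lie in $\mathcal G$. The next two definitions specialize those of [7].

**Definition 1 (x-subsumption, x-equivalent reduction)** We write $e\preceq_{\mathcal G}e'$ if every clause of $X_{\mathcal G}$ that θ-subsumes $e$ also θ-subsumes $e'$. We write $e\approx_{\mathcal G}e'$ if this holds in both directions. An *x-equivalent reduction* of $e$ is a shortest clause $e'$ with $e\approx_{\mathcal G}e'$.

**Definition 2 (Safe equivalence)** Let $\mathcal L_{\mathcal G}$ be the set of theories made of Horn clauses from $X_{\mathcal G}$. Two clauses are *safely equivalent* w.r.t. $\mathcal L_{\mathcal G}$ if they are entailed by the same theories of $\mathcal L_{\mathcal G}$.

**Definition 3 (Reduction procedure)** A *reduction procedure* for an equivalence of clauses is an algorithm $R$ that maps every clause $e$ to an equivalent clause $R(e)$ using only the predicates and constants of $e$.

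A graph $H$ is a *topological minor* of $G$ if $G$ contains a subdivision of $H$. Every minor-closed class is closed under topological minors. So is the class of graphs of degree at most $d$, and so is any intersection of such classes.

### 2.3 Sparse Graphs

A minor of maximum degree at most 3 is also a topological minor [4]. The grid theorem therefore has the following consequence.

**Proposition 1 ([16])** *A class of unbounded treewidth that is closed under topological minors contains all planar graphs of maximum degree at most 3.*

An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. Every connected subgraph then has a unique shallowest vertex, which is an ancestor of all its other vertices. The *tree-depth* is the least height of an elimination forest.

**Proposition 2 ([10, 11])**

1. *For every graph $H$ and every $\nu$ there is $N$ such that the vertices of any graph with no subdivision of $H$ can be split into $N$ parts, any at most $\nu$ of which induce a subgraph of tree-depth at most $\nu$.*
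2. *Over a fixed finite vocabulary, every structure of tree-depth at most $\nu$ is homomorphically equivalent to a structure whose size is bounded in terms of $\nu$.*

The second item follows by discarding, bottom-up, sibling subtrees that are isomorphic over their common ancestors.

A *separation* of $G$ is a pair of subgraphs with union $G$. Its *order* is the number of their common vertices.

**Proposition 3 ([17, Section 5])** *Let $Y\subseteq V(G)$, and let $G$ have a $K_m$ minor with $m\ge 3|Y|/2$. Suppose there is no separation $(G_1,G_2)$ of order less than $|Y|$ such that $Y\subseteq V(G_1)$ and some branch set of the minor is disjoint from $V(G_1)$. Then for every partition of $Y$ into nonempty sets $Y_1,\dots,Y_n$ there are disjoint connected subgraphs $T_1,\dots,T_n$ of $G$ with $V(T_i)\cap Y=Y_i$.*

## 3 Biases That Admit Reduction

Call a graph class *intermediate* if it is closed under topological minors, has unbounded treewidth, and is not the class of all graphs.

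**Theorem 1** *For every intermediate class $\mathcal G$ there is a clause $b$ with the following properties.*

1. *It is undecidable whether a given clause $e$ satisfies $e\approx_{\mathcal G}b$.*
2. *For every reduction procedure $R$ for $\approx_{\mathcal G}$ and every $\varepsilon>0$ there are arbitrarily long clauses $e\approx_{\mathcal G}b$ with $|R(e)|\ge(1-\varepsilon)|e|$.*

*The clauses $b$ and $e$ can be taken to be constant-free, non-recursive definite clauses over a fixed vocabulary of arity at most two.*

In particular, the second item applies to the literal elimination and literal substitution algorithms of [7], whichever decidable x-presubsumption they use.

For the classification we assume that the class is definable in monadic second-order logic (MSO). This holds for every minor-closed class [18], for the graphs of degree at most $d$, and for finite intersections of these.

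**Theorem 2** *Let $\mathcal G$ be MSO-definable and closed under topological minors. The following are equivalent.*

1. *The relation $\preceq_{\mathcal G}$ is decidable.*
2. *The relation $\approx_{\mathcal G}$ is decidable.*
3. *An x-equivalent reduction of a given clause is computable.*
4. *$\mathcal G$ has bounded treewidth or is the class of all graphs.*

For Horn theories, bounded treewidth gives the safe reductions of [7]. Without it, the bias is either impossible to exploit in the worst case or has no effect.

**Theorem 3** *Let $\mathcal G$ be closed under topological minors and have unbounded treewidth.*

1. *If $\mathcal G$ omits some graph of maximum degree 3, then Theorem 1 holds with safe equivalence w.r.t. $\mathcal L_{\mathcal G}$ in place of $\approx_{\mathcal G}$.*
2. *Otherwise, two Horn clauses with predicates of arity at most two are safely equivalent w.r.t. $\mathcal L_{\mathcal G}$ if and only if they are logically equivalent.*

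The plan is to build structures $A$ and $B$ such that an admissible structure mapping to $A$ but not to $B$ must describe a halting computation. The difficulty is that homomorphisms cannot say that a cell of a computation table has only one neighbour on each side. The bias has to enforce this.

## 4 Rigid Lattices

Fix an intermediate class $\mathcal G$. Let $H$ be a graph outside $\mathcal G$ whose maximum degree is as small as possible. Write this degree as $\Delta+1$, and let $t=|V(H)|$. By Proposition 1, $\Delta\ge2$. Define

$$\mathcal K=\begin{cases}\text{the graphs with no }K_t\text{ minor}&\text{if }\Delta=2,\\ \text{the graphs with no subdivision of }H&\text{if }\Delta\ge3.\end{cases}$$

In both cases $\mathcal G\subseteq\mathcal K$, and $\mathcal K$ excludes a topological minor.

**Definition 4 (Lattice)** Let $\ell=\max(1,\Delta-2)$. The graph $\Lambda$ has one *cell* for each point of $\mathbb Z^2$. A cell has $\ell$ *layers*, each with four vertices $\mathsf N,\mathsf E,\mathsf S,\mathsf W$. The edges are as follows.

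- Each layer of a cell forms the cycle $\mathsf{N,E,S,W}$ if $\Delta=2$, and the cycle $\mathsf{N,S,E,W}$ if $\Delta\ge3$.
- Vertices of one cell with the same letter are pairwise adjacent.
- In each layer, $\mathsf E$ is adjacent to $\mathsf W$ of the cell to the right, and $\mathsf N$ is adjacent to $\mathsf S$ of the cell above.

For $\Delta=2$ the lattice is planar and 3-regular. For $\Delta\ge3$ it is $\Delta$-regular. By Proposition 1 and the choice of $H$, **every finite subgraph of $\Lambda$ belongs to $\mathcal G$**.

Let $M$ be a large integer. Divide $\Lambda$ into *blocks* $Q_z$ of $M\times M$ cells, indexed by $z\in\mathbb Z^2$. The *patch* $P_z$ is the square of $5\times5$ blocks with centre $Q_z$. For horizontally or vertically adjacent $z,z'$, the overlap $P_z\cap P_{z'}$ has $4\times5$ blocks. Removing its outer ring of blocks leaves $2\times3$ blocks, called the *zone* of $z,z'$.

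The *colour* of a vertex consists of its letter, its layer and its cell coordinates modulo $5M$. Vertices of one patch thus have distinct colours. Orient the edges between cells rightwards and upwards, and orient the edges inside all cells in one fixed way. Our vocabulary has a binary predicate $E$, a unary predicate for each colour, and unary predicates $Start$, $End$, $Top$.

**Definition 5 (Copy, agreement)** A *copy* of a subgraph of $\Lambda$ in a structure $F$ is a map to $F$ that preserves colours and sends oriented edges to $E$-facts.

Suppose that no element of $F$ has two colours. For $\Delta\ge3$, let $\equiv$ be equality on $F$. For $\Delta=2$, let $u\equiv u'$ if $u=u'$ or the Gaifman graph has a path from $u$ to $u'$ whose vertices all carry colours of one and the same cell. Copies $\varphi,\psi$ *agree* on a vertex $v$ if $\varphi(v)\equiv\psi(v)$.

*Example 1* Let $\mathcal G$ be the graphs of degree at most 4, so that $\Delta=4$. If copies of adjacent patches agree on a vertex of their zone, they also agree on its neighbours, since otherwise its image would have degree at least 5. Hence they agree on the whole zone.

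A general intermediate class may allow vertices of large degree. The next proposition says that this causes only boundedly many exceptions.

**Proposition 4** *There is $k$ such that the following holds for all sufficiently large $M$. Let $F$ have its Gaifman graph in $\mathcal K$, and let no element of $F$ have two colours. If copies of $P_z$ and $P_{z'}$ in $F$, for adjacent $z,z'$, agree on at least $k$ vertices of the zone, then they disagree on fewer than $k$ vertices of the zone.*

## 5 Detecting Combs by a Fixed Example

A *comb* is a set $K=z_0+\{(x,y):0\le x\le m,\ 0\le y\le n_x\}$. Its *root* is $z_0$, its *end* is $z_0+(m,0)$, and its *tips* are the points $z_0+(x,n_x)$. The *children* of a point are its upper neighbour and, on the bottom row, its right neighbour, provided they lie in $K$.

**Definition 6 (Exact and loose combs)** A copy of a patch is *Start-marked* if $Start$ holds of the image of the vertex $\mathsf N$ in the first layer of the lower left cell of its centre. *End-marked* and *Top-marked* are defined likewise.

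Let $(\varphi_z)_{z\in K}$ be copies of the patches $P_z$ in $F$ that are Start-marked at the root, End-marked at the end and Top-marked at the tips. They form an *exact comb* if $\varphi_z$ and $\varphi_{z'}$ coincide on $Q_{z'}$ whenever $z'$ is a child of $z$. They form a *loose comb* if each such pair coincides on at least $k$ vertices of $Q_{z'}$.

A homomorphism to a fixed structure gives each element one of finitely many labels. An element may lie in unboundedly many copies of a block, so its label cannot store separate information for each copy. Proposition 2 lets us store the information so that two copies are confused only when they share $k$ vertices.

**Proposition 5** *For all sufficiently large $M$ there is a structure $B$ with the following properties.*

1. *If $F$ contains an exact comb, then $F\not\to B$.*
2. *If $F$ has its Gaifman graph in $\mathcal K$ and contains no loose comb, then $F\to B$.*

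From now on fix $k$, an integer $M\ge4k$ and a structure $B$ for which Propositions 4 and 5 hold.

## 6 Encoding Computations in Examples

A *tile system* consists of a finite set $T$, relations $Hor,Ver\subseteq T^2$, and subsets $Start,End,Top\subseteq T$. A *tiling* of a subset of $\mathbb Z^2$ respects $Hor$ on horizontally adjacent points and $Ver$ on vertically adjacent points. An *accepting comb* is a tiling of a comb with a Start tile at the root, an End tile at the end and Top tiles at the tips.

Fix a universal machine $\mathsf U$ with a one-way infinite tape. Every Turing machine has a computable binary code $p$, of length at least two, such that for all binary words $i,j$ of equal length, $\mathsf U$ halts on $p\,i\,00\,j$ exactly when that machine halts on $(i,j)$.

An *instance* is a triple $(p,q,S)$, where $p$ is a code and $S\subseteq\{0,1\}^q\times\{0,1\}^q$. It is *halting* if $\mathsf U$ halts on $p\,i\,00\,j$ for some $(i,j)\in S$.

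**Proposition 6** *From an instance one can compute a tile system with the following properties.*

1. *$Hor$ contains $|S|$ distinguished pairs, called junctions. The numbers of tiles and of other pairs in $Hor$ and $Ver$ are $O(2^q+|p|)$.*
2. *If the instance is halting, some tiling of $\mathbb Z^2$ contains an accepting comb and uses a junction exactly once.*
3. *If an accepting comb exists, the instance is halting.*

We turn the tile system into a structure, spending only one fact on each junction. The *wire* of a block consists of the first-layer vertices in its bottom row and leftmost column of cells. A wire is connected and has more than $k$ vertices. The wires of two adjacent blocks are joined by exactly one edge.

**Definition 7 (The structure of an instance)** The structure $A=A(p,q,S)$ has one element of colour $c$ for each colour $c$ not occurring on wires. For each colour $c$ occurring on wires and each tile $\tau$, it has an element $(c,\tau)$ of colour $c$. This element satisfies $Start$, $End$ or $Top$ when $\tau$ lies in the respective set.

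For every oriented edge $uv$ of $\Lambda$, put $E(x,y)$ for all elements $x,y$ having the colours of $u,v$, subject to one restriction. If both $u$ and $v$ lie on wires, then the tiles $\tau,\tau'$ of $x,y$ must satisfy:

- $\tau=\tau'$, if $u$ and $v$ are in one block;
- $(\tau,\tau')\in Ver$, if the block of $v$ is above that of $u$;
- $(\tau,\tau')\in Hor$, if the block of $v$ is to the right of that of $u$. Here junctions are allowed only if $u\in Q_z$ with $z\in5\mathbb Z^2$.

The structure has $|S|+O(2^q+|p|)$ facts.

**Proposition 7**

1. *If the instance is halting, some $F$ with Gaifman graph in $\mathcal G$ satisfies $F\to A$ and $F\not\to B$.*
2. *Otherwise, every $F$ with Gaifman graph in $\mathcal K$ that maps to $A$ also maps to $B$.*

The clauses of Theorem 1 are $b=\mathrm{cl}(B)$ and $e(p,q,S)=\mathrm{cl}(A\sqcup B)$, where $\sqcup$ denotes disjoint union.

## 7 Conclusions

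Among the proper structural biases closed under topological minors, only those of bounded treewidth can have computable shortest reductions. For all the others, no algorithm is asymptotically better in the worst case than leaving the example unchanged, even on examples equivalent to one fixed clause.

These are worst-case statements, and the fixed clause is very large. They do not rule out useful heuristics for particular data sets. Biases that are not closed under topological minors remain unclassified.

## A Propositions and Proofs

We first describe a routing device in the square grid. A *strand* is a path that never moves left.

**Lemma 1** *Disjoint strands arriving on rows $y_1<\dots<y_m$ can be brought, disjointly and within $m$ further columns, to any rows $y'_1<\dots<y'_m$.*

*Proof* Move one strand vertically in each column. First move the strands that go up, starting with the highest. Then move those that go down, starting with the lowest. No move reaches the current row of another strand. ∎

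Two consecutive strands can *cross* at a point $(x,y)$. One runs along row $y$. The other arrives on row $y-1$, climbs through $(x,y)$ and leaves on row $y+1$. All other strands avoid these three rows. The two strands exchange places and share only $(x,y)$. With $\binom m2$ crossings we can reverse the order of $m$ strands, so that every two of them are consecutive at some time.

### A.1 Proof of Proposition 4

Put
$$r=t(\Delta+2),\qquad s=3t^2(2r+3),\qquad k=4\ell s^2 .$$
Restrict the two copies $\varphi,\psi$ to $\Gamma=P_z\cap P_{z'}$. Let $Z$ be the zone and let $U\subseteq V(\Gamma)$ be the set on which they agree. Suppose that both $Z\cap U$ and $Z\setminus U$ have at least $k$ vertices. We show that the Gaifman graph of $F$ is not in $\mathcal K$.

Rows and columns will mean rows and columns of cells. Each induces a connected subgraph. Call a row or column of $Z$ *mixed* if it has vertices both inside and outside $U$.

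Suppose fewer than $s$ rows and fewer than $s$ columns are mixed. For $M\ge s$ there is an unmixed row and an unmixed column. Every row meets every column, so all unmixed rows and columns lie on the same side of $U$. The other side is confined to fewer than $s^2$ cells, and so has fewer than $k$ vertices. This is a contradiction.

By symmetry we may therefore assume that $s$ columns are mixed. Select $3t^2$ of them that are pairwise at least $2r+3$ apart, and call them *sites*.

**Case $\Delta=2$.** Contract each $\equiv$-class in the Gaifman graph of $F$. The classes are connected, so the result is a minor. Each copy sends a cell into one class, and hence $U$ is a union of cells. Different cells of $\Gamma$ have different colours. Thus $\varphi$ and $\psi$ induce two embeddings of the square grid of cells into the minor, with $\varphi(c)=\psi(c')$ if and only if $c=c'\subseteq U$.

Draw $t$ strands from left to right, initially in the embedding $\varphi$. Use Lemma 1 to reposition them between sites. The ring of blocks around $Z$ leaves enough room. To exchange two consecutive strands, use three sites.

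1. At the first site, lead one strand through a cell in $U$ and the other along the adjacent row. Their images are joined by an edge. The first strand then continues in $\psi$.
2. At the second site, cross the strands at a cell outside $U$. Their images remain disjoint, because they use different embeddings there.
3. At the third site, lead the first strand through a cell in $U$ and return it to $\varphi$.

After $\binom t2$ exchanges the images of the strands are disjoint, connected and pairwise adjacent. They form a $K_t$ minor.

**Case $\Delta\ge3$.** Let $D=\varphi(\Gamma)\cup\psi(\Gamma)$, a subgraph of the Gaifman graph. Because colours are distinct, both copies are injective, and $\varphi(v)=\psi(v')$ if and only if $v=v'\in U$. We find a subdivision of $H$ in four steps.

*(i) Branch vertices.* In each of $t$ sites choose an edge $vu$ with $v\in U$ and $u\notin U$. Call $\varphi(v)=\psi(v)$ a *hub*.

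The *ray* of a vertex starts at that vertex, leaves its cell in the direction given by its letter, and continues straight on in the same layer. This is possible because $\mathsf{NS}$ and $\mathsf{EW}$ are edges. We choose $\Delta+1$ disjoint paths avoiding $u$ and $v$. Of these, $\Delta-1$ start at the neighbours of $v$ other than $u$, and two start at neighbours of $u$. For each neighbour of $v$ in a layer containing neither $u$ nor $v$, take its ray. The remaining paths are as follows.

- If $u$ is in another layer, take the ray of $v$ without $v$, and the rays of the two cycle neighbours of $v$ and of the two cycle neighbours of $u$.
- If $u$ is a cycle neighbour of $v$, take the rays of all four vertices of the cycle, with $u$ and $v$ removed.
- If $u$ is in another cell, take the rays of the two cycle neighbours of $v$ and of the two cycle neighbours of $u$. None of these runs from one of the two cells towards the other, so they are disjoint.

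Truncate each path so that it meets exactly $r$ cells. Prefix $u$ to the two paths that start at neighbours of $u$. Map one of these two by $\psi$, and map all other paths by $\varphi$. Since $\varphi(u)\ne\psi(u)$, we obtain $\Delta+1$ disjoint paths of $D$, each starting at a neighbour of the hub. Call them *legs*. The spacing of the sites ensures that all legs are disjoint and avoid all hubs.

*(ii) Small separators.* Let $X\subseteq V(D)$ with $|X|<r$. Call a row or column of $\Gamma$ *clean* if both of its images avoid $X$. Fewer than $r$ rows and fewer than $r$ columns are not clean. The union $W$ of the clean rows and columns is therefore connected, and it misses fewer than $4\ell r^2<k$ vertices of $\Gamma$. In particular, $W$ meets $U$.

It follows that $\varphi(W)\cup\psi(W)$ lies in one component of $D-X$, which we call the *main* component. It misses fewer than $8\ell r^2$ vertices of $D$. Every leg meets $r$ rows or $r$ columns, so every leg avoiding $X$ lies in the main component.

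*(iii) A clique minor.* Let $m=r+8\ell r^2$. For large $M$, draw $m$ strands in one block of the outer ring of $\Gamma$ and reverse their order by crossings. Before each crossing let the two strands run on adjacent rows. Give each strand the first layer of each of its cells, except that at a crossing one strand gets $\mathsf{E,W}$ and the other gets $\mathsf{N,S}$. Applying $\varphi$ gives a $K_m$ minor that avoids the hubs.

*(iv) Linking.* Identify the hubs with the vertices of $H$, and keep at each hub as many legs as its degree in $H$. Let $Y$ be the set of first vertices of these legs, and let $G$ be $D$ without the hubs. Then $|Y|\le t(\Delta+1)$ and $m\ge3|Y|/2$.

Suppose that $G$ has a separation $(G_1,G_2)$ of the kind excluded in Proposition 3. Let $X$ consist of the hubs and $V(G_1)\cap V(G_2)$, so that $|X|<r$. One of the $|Y|$ disjoint legs avoids $X$. It starts in $G_1$, so the main component lies in $G_1$. On the other hand, more than $m-r=8\ell r^2$ branch sets avoid $X$. Each is equal or adjacent to a branch set disjoint from $G_1$, and so is itself disjoint from $G_1$. This contradicts (ii).

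Proposition 3 therefore applies. Partition $Y$ into pairs according to the edges of $H$. The resulting disjoint paths, together with the hubs, form a subdivision of $H$. ∎

### A.2 Proof of Proposition 5

Let $\nu$ be the number of vertices of a patch, and take $N$ from Proposition 2 for $\mathcal K$ and $\nu$. A *tag* consists of an index $i\le N$ and a number $d_I\le\nu$ for each set $I$ of at most $\nu$ indices that contains $i$.

If $F$ has its Gaifman graph in $\mathcal K$, we give it *true tags* as follows. Take the partition from Proposition 2. For every $I$, fix an elimination forest of height at most $\nu$ on the parts in $I$. The tag of an element records its part and its depths in these forests.

A *pattern* $\pi$ assigns tags to the vertices of a block, where all blocks are identified by translation. Let $I$ be the set of indices occurring in $\pi$, and let $D_1$ be the whole block. Given $D_j$, let $v_j$ be a vertex of $D_j$ with the smallest $d_I$, and let $D_{j+1}$ be a largest component of $D_j-v_j$. Ties are broken in a fixed way. We have $|D_{j+1}|\ge(|D_j|-1)/(\Delta+1)$, so for large $M$ the vertices $v_1,\dots,v_k$ exist. They depend only on $\pi$.

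A copy $\chi$ of $Q_z$ in a tagged structure reads off a pattern $\pi$. Its *address* is the triple $(\chi(v_k),\ z\bmod5,\ \pi)$.

**Lemma 2** *Under true tags, two copies of a block with the same address coincide on at least $k$ vertices.*

*Proof* Both copies lie in the parts indexed by $I$. Let $\chi$ be either copy and let $j\le k$. The set $\chi(D_j)$ is connected, contains $\chi(v_k)$, and has $\chi(v_j)$ as its shallowest vertex. Hence $\chi(v_j)$ is the vertex on the root path of $\chi(v_k)$ at the depth that $\pi$ records for $v_j$. It is therefore determined by the address. ∎

A *labelling* of a structure gives every element an arbitrary tag and a *memory*. A memory is a set of triples $(f,\rho,\pi)$, where $f\in\{col,row\}$, $\rho\in\mathbb Z_5^2$ and $\pi$ is a pattern. There are finitely many labels. A copy of a block with address $(u,\rho,\pi)$ is *$f$-flagged* if $(f,\rho,\pi)$ is in the memory of $u$.

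Call a copy of $P_z$

- *col-complete* if it is Top-marked or its restriction to $Q_{z+(0,1)}$ is col-flagged;
- *row-complete* if it is col-complete and, in addition, it is End-marked or its restriction to $Q_{z+(1,0)}$ is row-flagged.

A labelling is *valid* if every $f$-complete copy of a patch has an $f$-flagged centre, for both values of $f$, and no row-complete copy is Start-marked.

**Lemma 3** *A structure with a valid labelling has no exact comb. A structure with Gaifman graph in $\mathcal K$ and no loose comb has a valid labelling.*

*Proof* Consider an exact comb under a valid labelling. Descending from the tips shows that all its copies are col-complete. Moving left from the end shows that those on the bottom row are row-complete. The root copy then violates validity.

For the second claim use true tags. Start with empty memories, and repeatedly flag with $f$ the centres of all $f$-complete copies, until nothing changes. Suppose some Start-marked copy becomes row-complete, and trace back the flags responsible.

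Whenever a copy $\varphi_z$ relies on an $f$-flag of its block $Q_{z'}$, that flag was set by a copy that was $f$-complete at an earlier stage and whose centre has the same address. Colours are periodic, so we may regard it as a copy $\varphi_{z'}$ of $P_{z'}$. By Lemma 2, $\varphi_z$ and $\varphi_{z'}$ coincide on $k$ vertices of $Q_{z'}$. The stages decrease, so the tracing terminates, at an End-marked copy in the bottom row and at Top-marked copies in the columns. This gives a loose comb, a contradiction. ∎

The next lemma is the restricted duality argument of [10, 12], adapted to labellings.

**Lemma 4** *There is $n_0$ such that every validly labelled $F$ with Gaifman graph in $\mathcal K$ maps to a validly labelled structure with at most $n_0$ elements.*

*Proof* Regard labels as unary predicates, and partition $F$ as in Proposition 2. For each set $I$ of at most $\nu$ parts, the substructure $F_I$ induced on them has homomorphisms $g_I:F_I\to C_I$ and $C_I\to F_I$, where $C_I$ has bounded size. Identify two elements of $F$ if they have the same part, the same label and the same image under every $g_I$ defined on them. The quotient $F^*$ has bounded size and inherits a labelling.

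A copy of a patch in $F^*$ meets a set $I$ of at most $\nu$ parts. The map $g_I$ induces a homomorphism from these parts of $F^*$ to $C_I$, and hence to $F$. So $F$ has a copy of the patch with the same labels and at least the same marks. A violation of validity in $F^*$ would therefore give one in $F$. ∎

Let $B$ be the disjoint union of all structures with at most $n_0$ elements that admit a valid labelling, taken up to isomorphism. Patches are connected, so $B$ admits a valid labelling and has no exact comb. Homomorphisms preserve exact combs, which proves item 1. Item 2 follows from Lemmas 3 and 4. ∎

### A.3 Proof of Proposition 6

Let $\Sigma$ consist of the tape symbols of $\mathsf U$, including the blank $\square$, the state–symbol pairs, a wall $\#$ and a symbol $\top$. For triples whose middle symbol is not $\#$, let $\delta$ be the usual rule giving the next middle symbol, with two conventions. A head that moves onto a wall disappears. The result is $\top$ exactly when the triple contains $\top$ or a halting state.

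Place an initial configuration between two walls and iterate $\delta$. The symbol $\top$ appears only if $\mathsf U$ halts. If $\mathsf U$ halts and there are enough blanks, then $\top$ eventually fills the space between the walls.

Let $\hat p$ be $p$ with the initial state attached to its first symbol. There are five disjoint kinds of tiles. All but the last *show* a triple.

- *Left tiles* are the prefixes of length at least 3 of the words $\#\hat p\,i\,00$, for $i\in\{0,1\}^q$. They show their last three symbols.
- *Right tiles* are the suffixes of length at least 3 of the words $00\,j\,\square\square\square$, for $j\in\{0,1\}^q$. They show their first three symbols.
- The single *End tile* shows $\square\square\#$.
- *Work tiles* are the triples over $\Sigma$ whose middle symbol is not $\#$. They show themselves.
- There is one *void tile*.

The Start tile is the left tile of length 3. The Top tiles are the work tiles with middle symbol $\top$.

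Horizontally, a left tile may be followed by a left tile that extends it by one symbol. A right tile may be followed by the right tile obtained by deleting its first symbol. The right tile $\square\square\square$ may be followed by itself or by the End tile. The junctions are the pairs $(\#\hat p\,i\,00,\ 00\,j\,\square\square\square)$ with $(i,j)\in S$. A work tile $\sigma_1\sigma_2\sigma_3$ may be followed by any work tile $\sigma_2\sigma_3\sigma_4$.

Above a tile showing a triple $\sigma$ we allow any work tile with middle symbol $\delta(\sigma)$ and with walls in the same places as $\sigma$.

The void tile may be adjacent to itself. It may also stand to the left of a tile showing $\#$ first, to the right of a tile showing $\#$ last, below a left, right or End tile, and above a Top tile.

Item 1 is immediate. For item 2, write the halting computation in a sufficiently wide rectangle, up to a row filled with $\top$, and use the void tile elsewhere.

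For item 3, cut an accepting comb after the first End tile of its bottom row. This row spells $\#\hat p\,i\,00\,j\,\square\cdots\square\#$ for some $(i,j)\in S$. Consider the lowest row of the remaining comb that contains a Top tile. All remaining columns reach this row, and above the bottom row they consist of work tiles up to it. By induction these rows spell successive iterates of $\delta$ between two walls. Since $\top$ appears, $\mathsf U$ halts. ∎

### A.4 Proof of Proposition 7

(1) Take the tiling $\tau$ and the comb $K$ of Proposition 6. Translate them so that the junction occupies $(0,0)$ and $(1,0)$. Let $F$ be the coloured, oriented subgraph of $\Lambda$ induced by the patches $P_z$ with $z\in K$. Map a wire vertex of colour $c$ in $Q_z$ to $(c,\tau(z))$, and map any other vertex to the element of its colour. Give each vertex the marks of its image.

This map is a homomorphism to $A$, and the Gaifman graph of $F$ is in $\mathcal G$. The inclusions of the patches form an exact comb, so $F\not\to B$.

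(2) Let $F$ have its Gaifman graph in $\mathcal K$. Suppose that $h:F\to A$ is a homomorphism and that $F\not\to B$. No element of $F$ has two colours, because no element of $A$ does. By Proposition 5, $F$ has a loose comb $(\varphi_z)_{z\in K}$.

Call adjacent points of $K$ *locked* if their copies disagree on fewer than $k$ vertices of their zone. By Proposition 4, every point is locked with its children. We show by induction on the row that all horizontally adjacent points are locked.

Consider a unit square of points of $K$ whose bottom pair is locked. Its two vertical pairs are locked as well. The block of its lower left point lies in the zones of all four pairs. Since $\equiv$ is transitive, the two upper copies disagree on fewer than $3k$ vertices of that block. The block has at least $4k$ vertices, so Proposition 4 shows that the upper pair is locked.

The map $h\varphi_z$ assigns a single tile to each wire of $P_z$, and the tiles of adjacent wires respect $Hor$ and $Ver$. Let $\tau(z)$ be the tile it assigns to the central wire. For adjacent $z,z'\in K$, the two copies agree on some vertex of the wire of $Q_{z'}$, since this wire has more than $k$ vertices.

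Elements of wire colours that are $\equiv$-equivalent receive the same tile under $h$. This is trivial for $\Delta\ge3$. For $\Delta=2$, wires are unions of cells, and $E$-facts within one cell preserve the tile. Hence $h\varphi_z$ assigns $\tau(z')$ to the wire of $Q_{z'}$.

Thus $\tau$ is a tiling of $K$. It is accepting because $h$ preserves marks. By Proposition 6 the instance is halting. ∎

### A.5 Proof of Theorem 1

Let $b=\mathrm{cl}(B)$ and $e=e(p,q,S)$. We claim that

$$e\approx_{\mathcal G}b\quad\Longleftrightarrow\quad(p,q,S)\text{ is not halting.}\tag{$*$}$$

If the instance is halting, then for $F$ from Proposition 7 the clause $\mathrm{cl}(F)\in X_{\mathcal G}$ θ-subsumes $e$ but not $b$.

Otherwise, let $C\in X_{\mathcal K}$ θ-subsume $e$. Then $C$ is constant-free and its only possible positive literal is $goal$. Each component of its body maps to $A$ or to $B$, and hence to $B$ by Proposition 7. So $C\preceq_\theta b$. Since also $b\subseteq e$, this proves $(*)$. Item 1 follows from the undecidability of the halting problem.

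For item 2, let $R$ be a reduction procedure. By the recursion theorem there is a machine with code $p$ that acts as follows on input $(i,j)$. It searches, in a fixed order, for $q,S,S'$ such that $S\not\subseteq S'$ and the clauses $R(e(p,q,S))$ and $R(e(p,q,S'))$ are equal up to renaming of variables. On finding the first such triple, it halts if and only if $(i,j)$ is the first pair of $S\setminus S'$.

If the search succeeded, $(p,q,S)$ would be halting and $(p,q,S')$ would not. Yet their clauses would be equivalent, because $R$ gives the same result on both. This contradicts $(*)$. Hence the search never succeeds, and the machine never halts. Consequently all clauses $e(p,q,S)$ are equivalent to $b$, and for fixed $q$ their images under $R$ are pairwise different up to renaming.

Put $n=q2^q$ and consider the sets $S$ of size $n$. As $q\to\infty$, their number is
$$\binom{4^q}{n}\ge\left(\frac{2^q}{q}\right)^n=2^{(1-o(1))\,n\log_2 n},$$
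and each of their clauses has $n+O(2^q)=(1+o(1))n$ literals.

The outputs of $R$ are constant-free and use a fixed vocabulary of arity at most two. A clause of this kind with at most $m$ literals can be written with $2m$ fixed variables, over which there are $O(m^2)$ literals. Up to renaming there are thus at most $2^{m\log_2m+O(m)}$ such clauses. It follows that some $S$ satisfies $|R(e(p,q,S))|\ge(1-o(1))n$. ∎

### A.6 Proof of Theorem 2

We start with an observation. Suppose $e'\approx_{\mathcal G}e$. Delete from $e'$ the literals whose predicates do not occur in $e$, and replace the constants not occurring in $e$ by distinct new variables. The result $e''$ θ-subsumes $e'$. A clause of $X_{\mathcal G}$ that θ-subsumes $e$ uses only symbols of $e$ and θ-subsumes $e'$, so it also θ-subsumes $e''$. Hence $e''\approx_{\mathcal G}e$ and $|e''|\le|e'|$.

The implication (1)⇒(2) is trivial. For (2)⇒(3), the observation leaves finitely many candidates to test, up to renaming. For (3)⇒(4), the observation gives a reduction procedure that always returns a shortest equivalent clause. If $\mathcal G$ were intermediate, this procedure would satisfy $|R(e)|\le|b|$ for all $e\approx_{\mathcal G}b$, contrary to Theorem 1.

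It remains to prove (4)⇒(1). For the class of all graphs, $\preceq_{\mathcal G}$ is θ-subsumption. Suppose that $\mathcal G$ has bounded treewidth, and let $e,e'$ be given. View a clause $C$ over the predicates and constants of $e$ as a structure on its variables, with one relation for each sign, predicate and placement of constants.

The conditions $C\preceq_\theta e$ and $C\preceq_\theta e'$ are expressible in MSO, by partitioning the variables according to their images. The condition $C\in X_{\mathcal G}$ is expressible by assumption. Thus $e\not\preceq_{\mathcal G}e'$ amounts to the satisfiability of an MSO sentence over finite structures of bounded treewidth, which is decidable [2]. ∎

### A.7 Proof of Theorem 3

(1) Here $\Delta=2$, and $\mathcal K$ is the class of graphs with no $K_t$ minor. We first check that $X_{\mathcal K}$ is closed under binary resolution, following the argument for treewidth in [7].

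A most general unifier only identifies variables of the resolved literals or replaces them by constants. In each parent these variables form a clique, so the Gaifman graph of the parent is replaced by a minor. The two resulting graphs meet in a common clique. A $K_t$ minor of such a union is a minor of one of the two graphs. The Gaifman graph of the resolvent is a subgraph of the union, and so it lies in $\mathcal K$.

Let the instance be non-halting, and suppose that $\mathcal H\in\mathcal L_{\mathcal G}$ entails $e(p,q,S)$. By the subsumption theorem, some clause $C\in X_{\mathcal K}$ entailed by $\mathcal H$ θ-subsumes $e(p,q,S)$. As shown in A.5, $C\preceq_\theta b$, so $\mathcal H\models b$. The converse holds because $b\subseteq e(p,q,S)$.

For a halting instance, take $F$ from Proposition 7. The theory $\{\mathrm{cl}(F)\}$ entails $e(p,q,S)$. It does not entail $b$, as is witnessed by $B$ with $goal$ false. Thus $(*)$ holds for safe equivalence, and the rest of A.5 applies unchanged.

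(2) Logically equivalent clauses are safely equivalent. For the converse, let $e$ be a Horn clause with predicates of arity at most two. Give every occurrence of a variable in $e$ its own name. Join the occurrences of each original variable in a path by body literals with a fresh predicate $eq$. The resulting clause has a Gaifman graph of maximum degree at most 3. Together with the fact $eq(X,X)$, it forms a theory $\mathcal H_e\in\mathcal L_{\mathcal G}$ that entails $e$.

Every model of $e$ becomes a model of $\mathcal H_e$ when $eq$ is read as equality. So if $e'$ is safely equivalent to $e$, then $\mathcal H_e\models e'$, and hence $e\models e'$. By symmetry, $e'\models e$. ∎
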